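# The Price of Monotonicity in Parametric Linear Dynamic Logic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove two lower bounds for Parametric Linear Dynamic Logic (PLDL). They concern positive formulas, in which every parameter occurs with a single polarity, as the alternating color technique requires. We give a specification of size $O(n)$ that iterates a regular expression with one time-bounded test infinitely often. Every positive PLDL formula for it has size at least $2^{n-2}$ and, whatever its size, alternation depth at least $2n-3$. Both bounds hold even if the formula only has to yield the same model checking verdicts on finite systems with fairness constraints.

Consequently, eliminating operators with lower time bounds from positive formulas has an exponential cost, while the cost is linear for Parametric LTL. Also, the alternation hierarchy, which collapses for Linear Dynamic Logic, is infinite for positive PLDL. Positivity is the cause of both bounds: without it, the specification has a formula of cubic size and a formula of depth three. A general translation matches the depth bound up to a constant factor. If guards may be given as automata, it also matches the size bound up to a constant factor in the exponent. Finally, adding the missing operators to positive PLDL leaves the complexity of model checking and realizability unchanged.

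## 1 Introduction

Linear Temporal Logic (LTL) has been extended in two directions without raising the complexity of its decision problems. The first adds regular expressions or automata in order to capture all $\omega$-regular properties. Examples are Extended Temporal Logic [19] and Linear Dynamic Logic (LDL) [4, 18]. The second adds time bounds whose values are left open, as in Parametric LTL (PLTL) [1] and PROMPT-LTL [9]. Faymonville and Zimmermann [5, 6] combined both directions in Parametric Linear Dynamic Logic (PLDL). They gave a polynomial-space algorithm for model checking and a doubly-exponential one for realizability.

PLDL has few operators. They quantify over finite matches of a regular expression $r$, and a parameter may bound the length of the match from above. Each of the two parent logics suggests that nothing more is needed. In PLTL, operators with lower bounds, such as $\mathbf U_{>y}$, can be defined from those with upper bounds at linear cost [1]. In LDL, the infinite iteration $\Delta r$ of Streett [15] is definable, since it is $\omega$-regular. By determinization, two nested temporal operators even suffice for every $\omega$-regular property (cf. the normal form in [20]).

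We show that both facts fail for the combined logic. The reason is a feature that neither parent has: a time-bounded formula can be used as a test inside a regular expression. The algorithms for PLDL need satisfaction to be monotone in each parameter, so such a test must not be used in both polarities. We call the formulas that respect this *positive*. Determinization inspects both outcomes of every test, and therefore destroys positivity.

As an example, consider a token that travels through a network. A link can be used only if it responds within $x$ steps, which is a test of the form $\langle \mathtt{tt}^*\rangle_{\le x}\,c$. Let the regular expression $t$ describe one move of the token. Then $\langle t^*\rangle_{>y}\,\mathtt{tt}$ states that the token can travel for more than $y$ steps, and $\Delta t$ states that it can travel forever. A third formula $\Phi_n$ additionally asks for infinitely many marked links. For networks with $n$ nodes, these formulas have size $O(n)$ and use three atomic propositions.

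Our main results are the following.

- Every positive PLDL formula for one of these three properties has size at least $2^{n-2}$ (Theorem 1 and Corollary 1).
- Every positive PLDL formula for $\Phi_n$ contains a chain of $2n-3$ nested operators that alternates between boxes and diamonds (Theorem 3).

For $\Phi_n$, both bounds apply to every positive formula that gives the same verdict in the model checking problem for fair systems. Hence, rescaling the parameters or adding new ones does not help. The proofs first fix the behavior of a formula on generic single paths through the network, using Baire category. They then superimpose such paths to obtain a network that violates the specification, but that the formula has to accept by monotonicity.

We complement the lower bounds in three ways. Each of them fails for formulas that are not positive. There is a translation into positive PLDL with linear depth and, for automaton guards, exponential size (Theorem 4). And the algorithms of [5] carry over to the additional operators (Theorem 5). Thus, the complexity results of [5] hold for an exponentially more succinct logic.

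We are not aware of earlier lower bounds on translations into PLDL. Gaps between monotone properties and positive syntax are known for circuits [16] and for first-order logic on words [8]. Our size bound has a different source, as the hard property is the existence of an infinite path, whose finite approximations have small monotone circuits. Our depth bound can be seen as a counterpart, on words, of Rabin's result that the existence of a branch with infinitely many marks is not weakly definable on trees [13].

## 2 PLDL and PLDL$^\Delta$

Fix a finite set $P$ of atomic propositions. The formulas and guards of PLDL$^\Delta$ are given by

$$
\begin{aligned}
\varphi &::= p \mid \neg\varphi \mid \varphi\wedge\varphi \mid \varphi\vee\varphi \mid \langle r\rangle\varphi \mid \langle r\rangle_{\le z}\varphi \mid \langle r\rangle_{>z}\varphi \mid \Delta r\\
r &::= \phi \mid \varphi? \mid r+r \mid r\,;r \mid r^*
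\end{aligned}
$$

where $p\in P$, $z$ is a variable, and $\phi$ is propositional. We write $[r]\varphi$ for $\neg\langle r\rangle\neg\varphi$, and likewise with bounds. PLDL is the fragment without $\langle r\rangle_{>z}$ and $\Delta r$, and LDL is the variable-free fragment of PLDL. Pushing negations inwards yields the syntax of [5].

Formulas are evaluated at a position $i$ of a word $w\in(2^P)^\omega$ under a valuation $\alpha$, which maps variables to natural numbers. A guard defines a set of pairs $(i,j)$ of positions, its *matches*. The guard $\phi$ matches $(i,i+1)$ if $w_i\models\phi$, and the test $\varphi?$ matches $(i,i)$ if $\varphi$ holds at $i$. The other constructs denote union, composition, and reflexive-transitive closure. At position $i$,

- $\langle r\rangle\varphi$ holds if $r$ has a match $(i,j)$ such that $\varphi$ holds at $j$,
- $\langle r\rangle_{\le z}\varphi$ and $\langle r\rangle_{>z}\varphi$ hold if there is such a match with $j-i\le\alpha(z)$ and $j-i>\alpha(z)$, respectively, and
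- $\Delta r$ holds if there are positions $i=i_0<i_1<i_2<\cdots$ such that $r$ matches every $(i_k,i_{k+1})$.

We write $(w,\alpha)\models\varphi$ if $\varphi$ holds at position $0$. The size $|\varphi|$ is the number of distinct subformulas plus the sum of the lengths of their guards. A test counts as one symbol of its guard, and its formula counts as a subformula.

We also consider *automaton guards*. These are finite automata with one initial and one final state whose transitions are labeled by propositional formulas or tests. Their length is the number of states and transitions. A guard $r$ can be turned into an automaton guard with at most $2|r|$ states [17], and state elimination yields the converse with an exponential blow-up. All our lower bounds hold for automaton guards.

An occurrence of a subformula is *positive* if it is in the scope of an even number of negations, and *negative* otherwise. In particular, the tests of $r$ occur negatively in $[r]\varphi$.

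**Definition 1.** A variable $z$ is *increasing* in $\varphi$ if all operators $\langle r\rangle_{\le z}$ occur positively and all operators $\langle r\rangle_{>z}$ occur negatively. It is *decreasing* if the opposite holds. The formula $\varphi$ is *positive* if each of its variables is increasing or decreasing.

Satisfaction of a positive formula is preserved by raising increasing variables and by lowering decreasing ones. Hence, when asking for some satisfying valuation, it suffices to consider the valuations $\alpha_k$ that map increasing variables to $k\ge1$ and decreasing ones to $0$.

For PLDL formulas without parameters in the tests of boxes, positivity is the well-formedness condition of [5]. In general, that condition has to be read with polarities taken into account. For example, $[(\langle\mathtt{tt}^*\rangle_{\le x}\,p)?]\,\mathtt{ff}$ uses $x$ only on a diamond, but it means $\neg\langle\mathtt{tt}^*\rangle_{\le x}\,p$ and violates the monotonicity lemma of [5].

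**Definition 2.** A set $W$ of words *satisfies* $\varphi$ if there is an $\alpha$ with $(w,\alpha)\models\varphi$ for all $w\in W$. Two formulas are *weakly equivalent* if they are satisfied by the same $\omega$-regular sets. They are *equivalent* if they have the same models under every valuation.

Thus, weak equivalence means that model checking gives the same answer on every finite transition system with a Büchi fairness constraint. It is modeled on the equivalence of cost functions (see [3]), and it is implied by equivalence.

**Example 1.** Let $\#,a,b_0,b_1,c$ be distinct letters over three propositions, and let $n\ge2$. A *cell* is a position carrying $\#$. Define

$$
\mathit{skip}=(\neg\#)^*;\#?,\qquad h_1=c\,;(\neg c)?\,;\mathit{skip},\qquad h_{d+1}=h_1+(c\,;h_d\,;\#\,;\mathit{skip}).
$$

If exactly $e$ consecutive letters $c$ lie ahead, where $1\le e\le d$, then $h_d$ leads to the $e$-th next cell. For $f\in\{0,1\}$, let

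$$
t_f=\#\,;(\neg\#)^*;b_f\,;\theta?\,;a^*;h_{2n},\qquad\text{where }\theta=\langle\mathtt{tt}^*\rangle_{\le x}\,c,
$$

and let $t=t_0+t_1$. We think of a cell as being followed by a list of entries $b_f\,a^\ell c^e$. Such an entry allows a *move* of $e$ cells, provided its *delay* $\ell$ is at most $\alpha(x)$. The move is *marked* if $f=1$. Our three specifications are

$$
\Phi_n=\Delta(t_0^*;t_1),\qquad \Phi'_n=\Delta t,\qquad \Psi_n=\langle t^*\rangle_{>y}\,\mathtt{tt}.
$$

They are positive and have size $O(n)$. The first one asks for an infinite sequence of moves of which infinitely many are marked.

### 2.1 The Alternating Color Technique

We use the technique of Kupferman et al. [9] in the form given in [5], except that we mark the color changes by a fresh proposition, as in [3]. The positions where it holds are called *ticks*, and $\dot a$ denotes the letter $a$ with a tick. A ticked word is *$k$-spaced* if distinct ticks have distance at least $k$. It is *$k$-bounded* if any $k$ consecutive positions contain a tick.

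Given a positive formula $\varphi$, we obtain $\mathrm{rel}(\varphi)$ as follows. Decreasing variables are replaced by the constant $0$. For increasing $z$, the constraints $\le z$ and $>z$ on a match $(i,j)$ are replaced by "at most one tick" and "at least two ticks" among the positions $i,\dots,j-1$. The rest of the formula ignores ticks.

**Lemma 1** (cf. [5, 9]). *Let $\varphi$ be a positive PLDL$^\Delta$ formula and let $w'$ result from $w$ by adding ticks.*

1. *If $w'$ is $k$-spaced and $(w,\alpha_k)\models\varphi$, then $w'\models\mathrm{rel}(\varphi)$.*
2. *If $w'$ is $k$-bounded and $w'\models\mathrm{rel}(\varphi)$, then $(w,\alpha_{2k})\models\varphi$.*

*Proof.* In the first case, a match of length at most $k$ has at most one tick. In the second case, a match with at most one tick has length at most $2k$. Hence, passing from the hypothesis to the conclusion can only relax the constraints of positively occurring operators and tighten those of negatively occurring ones. Both claims follow by structural induction. ∎

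**Lemma 2.** *For a positive PLDL$^\Delta$ formula $\varphi$, both $\mathrm{rel}(\varphi)$ and its negation have non-deterministic Büchi automata with $2^{O(|\varphi|^2)}$ states, whose transitions are computable in polynomial space. Also, the models of $\varphi$ under a fixed valuation form an $\omega$-regular language.*

*Proof.* The automaton guesses at each position which subformulas hold, and it checks the Boolean connectives locally. The outcomes of tests can be read off the guess. Hence, a temporal subformula with guard $r$ is recognized by a Büchi automaton $\mathfrak B$ with $O(|r|)$ states. It runs the guard automaton and counts ticks or steps up to two. In the case of $\Delta r$, it restarts the guard automaton after each match.

An alternating Büchi automaton with $O(|r|)$ states checks that $\mathfrak B$ accepts from every position where the subformula is guessed to be true. One with $O(|r|^2)$ states checks that $\mathfrak B$ accepts from no other position [10]. We take the conjunction of all these automata and remove alternation [11]. For a fixed valuation, we count steps up to the values of the variables instead. ∎

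## 3 From PLDL to Monotone Maps

In this section, we develop the tools for both lower bounds. We fix $n\ge2$ and a positive PLDL formula $\varphi$, possibly with automaton guards.

A *node* is an element of $[n]=\{1,\dots,n\}$. An *edge* is a triple $(p,f,q)\in[n]\times\{0,1\}\times[n]$. It leads from $p$ to $q$, and it is *marked* if $f=1$. A *graph* is a set of edges. A *path* is a sequence of edges in which each edge starts where the previous one ends. We identify it with the corresponding sequence of singleton graphs. A sequence of graphs *contains* a path of the same length if its $i$-th graph contains the $i$-th edge for all $i$. An infinite path is *accepting* if it has infinitely many marked edges.

First, we encode graphs so that the presence of an edge is visible through the ticks only.

**Lemma 3.** *There is a map $\mathrm{enc}$ from graphs to finite ticked words, all of the same length and starting with $\#$, with the following properties. We extend it to sequences by concatenation.*

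1. *If $G\subseteq G'$, then $\mathrm{enc}(G')$ results from $\mathrm{enc}(G)$ by erasing ticks.*
2. *If $\varphi$ is weakly equivalent to $\Phi_n$, then $\mathrm{enc}(\gamma)\models\mathrm{rel}(\varphi)$ if and only if $\gamma$ contains an accepting path from node $1$.*
3. *If $\varphi$ is weakly equivalent to $\Phi'_n$, then $\mathrm{enc}(\gamma)\models\mathrm{rel}(\varphi)$ if and only if $\gamma$ contains an infinite path from node $1$.*

*Proof.* Fix a Büchi automaton for $\mathrm{rel}(\varphi)$. For non-empty words, write $u\sim u'$ if they connect the same pairs of states, and the same pairs via an accepting state. This is a congruence of finite index. Replacing any number of disjoint infixes of an infinite word by congruent ones does not affect acceptance. Choose $m\ge1$ with $u^m\sim u^{2m}$ for all $u$. The words

$$
\mathit{fast}=a^{2m^2}\qquad\text{and}\qquad \mathit{slow}=(\dot a\,a^{2m-1})^m
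$$

have the same length. Define

$$
\mathrm{enc}(G)=\prod_{p=1}^n\Big(\#\ \mathit{slow}\ \prod_{f=0}^1\prod_{q=1}^n b_f\; d_{p,f,q}\; c^{\,n-p+q}\Big),
$$

where $d_{p,f,q}$ is $\mathit{fast}$ if $(p,f,q)\in G$ and $\mathit{slow}$ otherwise. The first property is immediate. The entry for $(p,f,q)$ leads from the $p$-th cell of one graph to the $q$-th cell of the next one.

For an infinite sequence $\gamma$, let $W(\gamma)$ be the set of words without ticks that are obtained from $\mathrm{enc}(\gamma)$ as follows: each occurrence of $\mathit{slow}$ is replaced by $a^{2m^2j}$ for some $j\ge1$, which may depend on the occurrence. We claim that

$$
W(\gamma)\text{ satisfies }\varphi\iff \mathrm{enc}(\gamma)\models\mathrm{rel}(\varphi).\tag{1}
$$

Let $W(\gamma)$ satisfy $\varphi$ under $\alpha_k$. Replace every occurrence of $\mathit{slow}$ by the congruent word $(\dot a\,a^{2mk-1})^m$. The result is a $k$-spaced version of a word in $W(\gamma)$, so it satisfies $\mathrm{rel}(\varphi)$ by Lemma 1. Hence, so does $\mathrm{enc}(\gamma)$.

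Conversely, let $\mathrm{enc}(\gamma)\models\mathrm{rel}(\varphi)$. Every word in $W(\gamma)$ has a ticked version that results from $\mathrm{enc}(\gamma)$ by replacing each occurrence of $\mathit{slow}$ by a power of it, which is again congruent. This version satisfies $\mathrm{rel}(\varphi)$. It is $K$-bounded for a $K$ that depends only on $m$ and $n$, since every $\#$ is followed by a tick. By Lemma 1, $W(\gamma)$ satisfies $\varphi$ under $\alpha_{2K}$. This proves (1).

Next, $W(\gamma)$ satisfies $\Phi_n$ if and only if $\gamma$ contains an accepting path from node $1$. Indeed, for $\alpha(x)=2m^2$, every edge of $\gamma$ yields a move in every word of $W(\gamma)$. On the other hand, for every $\alpha$ there is a word in $W(\gamma)$ in which no other entry yields a move.

If $\gamma$ is ultimately periodic, then $W(\gamma)$ is $\omega$-regular, so the second property holds for $\gamma$ by weak equivalence and (1). Both sides of that property define $\omega$-regular sets of sequences $\gamma$. As they agree on ultimately periodic sequences, they are equal. The third property is proved in the same way. ∎

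Next, we describe how $\mathrm{rel}(\varphi)$ is evaluated from right to left. This is a reformulation of the alternating automaton of [5] that keeps track of polarities.

An *operator* is a subformula $\langle r\rangle\psi$ or $\langle r\rangle_{\le z}\psi$ of $\varphi$ together with a polarity in which it occurs. It is a *diamond* if the polarity is positive, and a *box* otherwise. The operators occurring in its tests or in $\psi$, with the resulting polarities, are *inside* it.

Each operator gets its own copy of the automaton for $r$, into which we build the constraint of $\mathrm{rel}(\varphi)$.

- A bounded box has a decreasing variable. Here, we delete all transitions that read a letter.
- A bounded diamond has an increasing variable. Here, we use two layers, start in the first, and accept in both. Reading a ticked letter has to lead from the first layer to the second. Reading any other letter may do so, or may stay in its layer.

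Thus, the automata of boxes ignore ticks, and erasing a tick only adds transitions to the automata of diamonds. Let $Q$ be the set of all states. At most $2|\varphi|$ of them belong to boxes.

A state *succeeds* at a position if some run from there reaches a final state at a position where the argument $\psi$ holds. It is *good* if it belongs to a diamond and succeeds, or if it belongs to a box and does not succeed. The *type* $\mathrm{tp}(w)\subseteq Q$ of a ticked word $w$ is the set of states that are good at position $0$. Given the current letter, the truth value of a positively occurring subformula is a monotone function of the set of good states. That of a negatively occurring subformula is an antitone function. Neither function depends on whether the letter is ticked.

For a letter $A$ and an arbitrary set $T\subseteq Q$, let $F_A(T)$ be the set of states that are good at a position carrying $A$, if exactly the states in $T$ are declared good at the next position. Formally, we proceed from inner to outer operators, and we evaluate the tests and $\psi$ using the part of $F_A(T)$ already defined. A state succeeds if a sequence of true tests leads from it either to a final state while $\psi$ is true, or to an $A$-transition whose target succeeds according to $T$. For a word $u=A_1\cdots A_\ell$, let $F_u=F_{A_1}\circ\cdots\circ F_{A_\ell}$. Then

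$$
\mathrm{tp}(uw)=F_u(\mathrm{tp}(w)).
$$

A *ranking* assigns even natural numbers to diamonds and odd ones to boxes such that no operator has a smaller rank than an operator inside it. We fix a ranking, and write $Q_\rho$, $Q_{<\rho}$, and $Q_{\le\rho}$ for the sets of states of the respective ranks. We denote the prefix of $w$ of length $\ell$ by $w_{<\ell}$ and the remaining suffix by $w_{\ge\ell}$.

**Lemma 4.**

1. *$F_u(T)$ can only grow if $T$ grows or if ticks are erased from $u$. The set $F_u(T)\cap Q_{\le\rho}$ depends only on $u$ and $T\cap Q_{\le\rho}$.*
2. *Let $\rho$ be even and $s\in\mathrm{tp}(w)\cap Q_\rho$. Then $s\in F_{w_{<\ell}}(\mathrm{tp}(w_{\ge\ell})\cap Q_{<\rho})$ for all sufficiently large $\ell$.*
3. *Let $\rho$ be odd and $s\in Q_\rho$. Assume that for infinitely many $\ell$ there is a set $T$ with $T\cap Q_{<\rho}\subseteq\mathrm{tp}(w_{\ge\ell})$ and $s\in F_{w_{<\ell}}(T)$. Then $s\in\mathrm{tp}(w)$.*
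4. *Let $\rho$ be odd and the rank of a single operator, and let $L\subseteq Q_{<\rho}$. Then the map $X\mapsto F_u(L\cup X)\cap Q_\rho$ on subsets of $Q_\rho$ commutes with binary intersections.*

*Proof.* For a single letter, the first claim follows by induction from inner to outer operators. Having more good inner states makes more tests and arguments of a diamond true, and fewer of a box. The claim is preserved by composition.

For the next two claims, let a state $s$ of rank $\rho$ succeed at position $0$ of $w$. Take a successful run. At each of its positions, take successful runs for all succeeding states of inner operators of the same rank, and continue recursively. This yields finitely many finite runs. Let $\ell$ exceed all their positions. Apart from each other, these runs rely only on certain states of rank below $\rho$ being good (if $\rho$ is even) or not being good (if $\rho$ is odd).

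Now evaluate $F_{w_{<\ell}}(T)$ letter by letter. If $\rho$ is even and $T\supseteq\mathrm{tp}(w_{\ge\ell})\cap Q_{<\rho}$, then the good states of lower rank stay good by the first claim. So the runs remain valid and $s\in F_{w_{<\ell}}(T)$, which proves the second claim. If $\rho$ is odd and $T\cap Q_{<\rho}\subseteq\mathrm{tp}(w_{\ge\ell})$, then no additional state of lower rank becomes good. So the runs remain valid and $s\notin F_{w_{<\ell}}(T)$. This is the contrapositive of the third claim.

Finally, in the situation of the fourth claim, $L$ determines the truth values of the tests and of the argument at all positions of $u$. A state $s\in Q_\rho$ belongs to $F_u(L\cup X)$ if and only if no run from $s$ succeeds within $u$ and all runs from $s$ across $u$ end in $X$. This condition commutes with intersections. ∎

From now on, we write $\mathrm{tp}(\gamma)$ and $F_\beta$ for $\mathrm{tp}(\mathrm{enc}(\gamma))$ and $F_{\mathrm{enc}(\beta)}$. We use Lemma 4.1 and the following two facts without further mention.

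- If a finite sequence $\beta$ of graphs contains the path $u$, then $F_u(T)\subseteq F_\beta(T)$.
- If $\mathrm{tp}(\gamma)\subseteq\mathrm{tp}(\gamma')$ and $\mathrm{enc}(\gamma)\models\mathrm{rel}(\varphi)$, then $\mathrm{enc}(\gamma')\models\mathrm{rel}(\varphi)$.

A *matching* is a graph in which every node has exactly one outgoing and one incoming edge. A sequence $V$ of matchings contains exactly one path from each node $p$, its *track* $V|p$. Different tracks never meet. The next lemma provides $n$ disjoint paths behind which the formula cannot tell how a path continues.

**Lemma 5.** *There are sets $\tau_1,\dots,\tau_n\subseteq Q$ and a finite sequence $V$ of matchings such that each track $v_p=V|p$ leads from $p$ back to $p$, and such that the following holds.*

1. *$\tau_1$ is the type of an accepting path from node $1$.*
2. *If $u$ is a finite path from $p$ to $q$ with prefix $v_p$, then $F_u(\tau_q)=\tau_p$.*
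3. *For every such $u$ and every even $\rho$, we have $\tau_p\cap Q_{\le\rho}\subseteq F_u(\tau_q\cap Q_{<\rho})$.*

*Proof.* Let $\mathcal X$ be the space of infinite sequences of matchings, with the product topology. Define

$$
\Theta(\xi)=(\mathrm{tp}(\xi|1),\dots,\mathrm{tp}(\xi|n)).
$$

This map has finite range. It is Borel, because success of a state is a countable disjunction of finite conjunctions of conditions on subformulas. By the Baire category theorem, some value $\tau=(\tau_1,\dots,\tau_n)$ has a non-meager preimage. A non-meager Borel set is comeager in some non-empty basic open set [7]. Hence, there is a finite sequence $Y$ of matchings such that $B=\{\xi\in Y\mathcal X\mid\Theta(\xi)\ne\tau\}$ is meager.

Call $\xi\in\mathcal X$ *generic* if

- no suffix of $\xi$, including $\xi$ itself, is in $B$,
- the track $\xi|1$ is accepting, and
- infinitely many prefixes of $\xi$ lead every node back to itself and are followed by $Y$.

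The first condition excludes countably many meager sets. Each of the other two defines a countable intersection of dense open sets. So, every finite sequence of matchings has a generic extension.

Let $u$ be a finite path from $p$ to $q$ with prefix $Y|p$. Every edge belongs to a matching, so $u=U|p$ for some sequence $U$ of matchings with prefix $Y$. Take a generic extension $\xi$ of $UY$. Then $\Theta(\xi)=\Theta(\xi_{\ge|U|})=\tau$, and therefore

$$
F_u(\tau_q)=\tau_p.\tag{2}
$$

Now take a generic extension $\xi$ of $Y$. Its first track proves the first claim. Choose a prefix $V_0$ of $\xi$ that extends $Y$, leads every node back to itself, and is followed by $Y$. The tracks of the remaining suffix again have the types $\tau_1,\dots,\tau_n$. If $V_0$ is long enough, then Lemma 4.2 and (2) yield

$$
\tau_p\cap Q_{\le\rho}\subseteq F_{V_0|p}(\tau_p\cap Q_{<\rho})\quad\text{for all $p$ and all even $\rho$.}\tag{3}
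$$

Let $V=V_0V_0$. The second claim is an instance of (2). For the third one, write $u=(V_0|p)\,u'$. Applying (2) to $u'$ gives $\tau_p\cap Q_{<\rho}\subseteq F_{u'}(\tau_q\cap Q_{<\rho})$, and (3) finishes the proof. ∎

## 4 Size

In this section, we show that a positive formula cannot avoid a subset construction.

**Theorem 1.** *Let $\varphi$ be a positive PLDL formula, possibly with automaton guards, that is weakly equivalent to $\Phi_n$ or to $\Phi'_n$. Then $|\varphi|\ge2^{n-2}$.*

The idea is to confine the token to a set $S$ of nodes for a long time and then to remove all edges of $S$. The formula can notice this only if some box has a state dedicated to $S$.

*Proof.* Fix an injective ranking and apply Lemma 5. For a state $s$, let

$$
N(s)=\{p\in[n]\mid s\in\tau_p\}.
$$

We show that every set $S\subseteq[n]$ with $1\in S$ equals $N(s)$ for some state $s$ of a box. There are $2^{n-1}$ such sets and at most $2|\varphi|$ such states, so the theorem follows.

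Towards a contradiction, assume that $S$ is not of this form. Define

$$
D=\{(q,0,q)\mid q\notin S\},\qquad C=D\cup(S\times\{0\}\times S),\qquad \gamma_j=(VC)^j(VD)^\omega.
$$

We call the infixes $VC$ and $VD$ blocks. Deleting the first block of some $\gamma_j$ again yields one of these sequences. A path from node $1$ is in $S$ after every block $VC$, and it cannot cross the first block $VD$. Thus, by Lemma 3, no $\mathrm{enc}(\gamma_j)$ satisfies $\mathrm{rel}(\varphi)$.

*Claim 1. For all $q\notin S$ and all $j$, we have $\tau_q\subseteq\mathrm{tp}(\gamma_j)$.*

Every block contains the path $u=v_q\,(q,0,q)$. We proceed by induction over the rank $\rho$ of $s\in\tau_q$, for all $j$ simultaneously. If $\rho$ is even, then $s\in F_u(\tau_q\cap Q_{<\rho})$ by Lemma 5.3. The induction hypothesis, applied after the first block, gives $s\in\mathrm{tp}(\gamma_j)$.

If $\rho$ is odd, let $\beta$ consist of the first $\ell$ blocks of $\gamma_j$. By Lemma 5.2, we have $s\in F_{u^\ell}(\tau_q)\subseteq F_\beta(\tau_q)$. By the induction hypothesis, the type of the remaining suffix includes $\tau_q\cap Q_{<\rho}$. As $\ell$ is arbitrary, Lemma 4.3 gives $s\in\mathrm{tp}(\gamma_j)$.

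*Claim 2. For all $p\in S$ and all $j$, we have $\tau_p\cap Q_{<j}\subseteq\mathrm{tp}(\gamma_j)$.*

This is trivial for $j=0$. Assume it holds for $j$ and let $T=\mathrm{tp}(\gamma_j)$, so that $\mathrm{tp}(\gamma_{j+1})=F_{VC}(T)$. Let $p\in S$, let $s\in\tau_p$ have rank $\rho\le j$, and let $L=T\cap Q_{<\rho}$. For every $q\in S$, we have $\tau_q\cap Q_{<\rho}\subseteq L$, and the block $VC$ contains the path $v_p\,(p,0,q)$.

If $\rho$ is even, then Lemma 5.3 yields $s\in F_{VC}(L)\subseteq F_{VC}(T)$.

If $\rho$ is odd, then Lemma 5.2 yields $s\in F_{VC}(L\cup(\tau_q\cap Q_\rho))$ for every $q\in S$. By Lemma 4.4,

$$
s\in F_{VC}(L\cup X),\qquad\text{where } X=Q_\rho\cap\bigcap_{q\in S}\tau_q.
$$

Every $s'\in X$ is a state of a box with $N(s')\supseteq S$. By our assumption on $S$, this inclusion is strict. So $s'\in\tau_q$ for some $q\notin S$, and Claim 1 gives $s'\in T$. Hence $L\cup X\subseteq T$ and $s\in F_{VC}(T)$, which proves Claim 2.

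If $j$ exceeds all ranks, then Claim 2 gives $\tau_1\subseteq\mathrm{tp}(\gamma_j)$. But $\tau_1$ is the type of an accepting path from node $1$, whose encoding satisfies $\mathrm{rel}(\varphi)$ by Lemma 3. So $\mathrm{enc}(\gamma_j)$ satisfies $\mathrm{rel}(\varphi)$ as well, a contradiction. ∎

We can now deduce that the linear elimination of lower time bounds for PLTL [1] has no analogue for PLDL, not even for a single such operator.

**Corollary 1.** *Every positive PLDL formula equivalent to $\Psi_n=\langle t^*\rangle_{>y}\,\mathtt{tt}$ has size at least $2^{n-2}$, even with automaton guards.*

*Proof.* Let $\psi$ be such a formula. Replace every operator $\langle r\rangle_{\le y}$ in it by $\langle r\rangle$. The resulting formula $\varphi$ is positive and not larger than $\psi$.

Fix values for all variables except $y$, and let $w$ be ultimately periodic. As $w$ has finitely many suffixes, there is a common bound on the shortest witnesses of all subformulas $\langle r\rangle\chi$ of $\varphi$, taken over all positions where they hold. By structural induction, $\psi$ and $\varphi$ agree on $w$ once $\alpha(y)$ exceeds this bound. Hence, $\varphi$ holds on $w$ if and only if $t^*$ has arbitrarily long matches from position $0$. Each cell has finitely many moves, so by König's lemma this means that $\Delta t$ holds.

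For each valuation, the models of $\varphi$ and of $\Phi'_n=\Delta t$ form $\omega$-regular languages by Lemma 2. These languages agree on ultimately periodic words. So the two formulas are equivalent, and Theorem 1 applies. ∎

It remains to show that the blow-up is due to positivity.

**Theorem 2.** *$\Phi_n$ is equivalent to a PLDL formula of size $O(n^3)$ that is not positive.*

*Proof.* We number the cells consecutively. Let $\mathbf N\psi=\langle\#\,;\mathit{skip}\rangle\psi$, which evaluates $\psi$ at the next cell. For $1\le e\le2n$, the formula

$$
\sigma_e=\langle\#\,;(\neg\#)^*;(b_0+b_1)\,;\theta?\,;a^*;c^e\rangle\neg c\ \wedge\ \mathbf N^e\mathtt{tt}
$$

states that there is a move of exactly $e$ cells.

Each cell $i$ maintains a set of candidates among the cells $i+o$ with $0\le o<2n$. The formula $\kappa_{k,o}$ holds at $i$ if $i+o$ is a candidate of $i$ in round $k$. Let $\kappa_{0,o}=\#$ and

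$$
\begin{aligned}
\chi_k&=\langle t_0^*;t_1;t^*\rangle\bigvee_{d\ge1,\ d+o\le2n}\big(\sigma_{d+o}\wedge\mathbf N^d\kappa_{k,o}\big),\\
\mu_k&=\bigvee_o\big(\kappa_{k,o}\wedge\neg\mathbf N^o\chi_k\big),\\
\kappa_{k+1,o}&=\mu_k\wedge\kappa_{k,o}\wedge\mathbf N^o\chi_k.
\end{aligned}
$$

So $\chi_k$ implies that a candidate of a later cell is reachable via a marked move, and $\mu_k$ states that some candidate violates $\chi_k$. We claim that $\Phi_n$ is equivalent to

$$
\bigvee_{k=0}^{2n}\langle t^*\rangle\big(\chi_k\wedge[\mathtt{tt}^*]\neg\mu_k\big).
$$

Each round contributes $O(n^2)$ to the size of this formula.

Assume that the $k$-th disjunct holds. From the cell it provides, a sequence of moves including a marked one leads to a candidate of a later cell. Since $\mu_k$ fails at that later cell, the candidate satisfies $\chi_k$ again. Iterating this proves $\Phi_n$.

Conversely, assume that $\Phi_n$ holds, and call a cell *live* if $\Phi_n$ holds there. Let $M_0$ be the set of all cells and let $M_{k+1}$ be the set of cells satisfying $\mu_k$. Then $M_{k+1}\subseteq M_k$, and a cell of $M_k$ has at most $2n-k$ candidates in round $k$. So $M_{2n+1}$ is empty, while $M_0$ is infinite.

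As long as $M_k$ is infinite, the following two statements hold.

- (a) If $i\in M_k$, $o<2n$, and $i+o$ is live, then $\kappa_{k,o}$ holds at $i$.
- (b) Every live cell satisfies $\chi_k$.

Statement (a) is trivial for $k=0$, and it follows for $k+1$ from both statements for $k$. To derive (b) from (a), follow a witnessing sequence of moves past a marked one and pick a later cell $i\in M_k$. The first move that reaches or passes $i$ ends in a live cell $i+o$ with $o<2n$, which is a candidate by (a).

Let $k\le2n$ be such that $M_k$ is infinite and $M_{k+1}$ is finite. Every reachable live cell beyond $M_{k+1}$ witnesses the $k$-th disjunct. ∎

The only parameterized subformula used here is $\theta$, and $\neg\theta$ can be written as $[\theta?]\,\mathtt{ff}$. Hence, Theorem 1 would be false for a notion of well-formedness that ignores the polarity of tests.

## 5 Alternation Depth

In this section, we prove a lower bound that holds for formulas of any size. The *alternation depth* of a PLDL formula is the maximal length of a sequence of operators, each inside the previous one, that alternates between diamonds and boxes.

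For LDL, alternation depth two suffices. To see this, take a deterministic Muller automaton for a given formula, with initial state $q_0$. Let $e_{p,q}$ be a test-free guard for the words leading from $p$ to $q$. Then $\bigwedge_p[e_{q_0,p}]\langle e_{p,q}\rangle\mathtt{tt}$ states that $q$ is visited infinitely often, and acceptance is a Boolean combination of such formulas.

The same construction applies to $\Phi_n$ if we treat $\theta$ as an atomic proposition and afterwards read its value with the tests $\theta?$ and $(\neg\theta)?$. This yields an equivalent PLDL formula of alternation depth at most three, which is not positive. For positive formulas, no constant depth suffices.

**Theorem 3.** *Let $\varphi$ be a positive PLDL formula, possibly with automaton guards, that is weakly equivalent to $\Phi_n$. Then $\varphi$ has alternation depth at least $2n-3$.*

We construct a sequence of graphs in which the token has $n-1$ opportunities to see marked edges. It may postpone each opportunity after the first one for as long as it likes. Every postponement deceives one more layer of boxes.

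*Proof.* Use the ranking that gives each operator the least possible rank. An operator of rank $\rho\ge2$ then has an operator of rank $\rho$ or $\rho-1$ inside it. By induction, every operator of rank $\rho\ge1$ starts an alternating sequence of length $\rho$. So it suffices to derive a contradiction from the assumption that all ranks are at most $2n-4$.

Apply Lemma 5 and let $\tau=\tau_1$. Obtain $V'$ from $V$ by replacing every marked edge outside the track $v_1$ by the corresponding unmarked edge. For $2\le j\le n$, define the graphs

$$
I=\{(q,0,q)\mid 2\le q\le n\},\qquad O_j=I\cup\{(1,0,j)\},\qquad E_j=I\cup\{(j,0,1)\},
$$

and let

$$
\gamma=\big(V'V'O_2E_2\ \ V'V'O_3E_3\ \cdots\ V'V'O_{n-1}E_{n-1}\ \ V'V'O_nI\big)^\omega.
$$

We call an infix $V'V'$ that precedes $O_j$ a *$j$-section*. Marked edges occur only on the first track of a section. A path that uses the first track of a $j$-section continues to node $j$. It can return to the first track only via $E_j$, and thus only in a $(j+1)$-section. So $\gamma$ contains no accepting path, and $\mathrm{enc}(\gamma)\not\models\mathrm{rel}(\varphi)$ by Lemma 3.

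Let $T_j$ be the type of the suffix of $\gamma$ at the beginning of a $j$-section. Let $T'_j$ be the type in its middle, between the two copies of $V'$. These types are well-defined, as $\gamma$ is periodic. We establish two implications.

*If $\rho$ is even and $\tau\cap Q_{<\rho}\subseteq T'_j$, then $\tau\cap Q_{\le\rho}\subseteq T_j$.* Indeed, $V'$ contains $v_1$, so Lemma 5.3 gives

$$
\tau\cap Q_{\le\rho}\subseteq F_{v_1}(\tau\cap Q_{<\rho})\subseteq F_{V'}(T'_j)=T_j.
$$

*If $\rho$ is odd, $j<n$, and $\tau\cap Q_{<\rho}\subseteq T_{j+1}$, then $\tau\cap Q_{\le\rho}\subseteq T'_j$.* To see this, fix a $j$-section. Let $\beta$ be the infix of $\gamma$ from its middle to the beginning of any later $(j+1)$-section. Then $\beta$ contains a path from $1$ to $1$ with prefix $v_1$. This path follows $v_1$, takes the edge $(1,0,j)$, stays on the loops and tracks of node $j$, and takes the edge $(j,0,1)$ in the last step. By Lemma 5.2, we have $\tau\subseteq F_\beta(\tau)$. Consequently, the states of $\tau$ of rank below $\rho$ belong to

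$$
F_\beta(\tau\cap Q_{<\rho})\subseteq F_\beta(T_{j+1})=T'_j.
$$

Those of rank $\rho$ belong to $T'_j$ by Lemma 4.3, since $\beta$ can be arbitrarily long.

For $\rho=0$, the hypothesis of the first implication is void, so $\tau\cap Q_{\le0}\subseteq T_n$. Applying the two implications in turn yields $\tau\cap Q_{\le2(n-j)}\subseteq T_j$ for $j=n,n-1,\dots,2$. As all ranks are at most $2n-4$, we obtain $\tau\subseteq T_2=\mathrm{tp}(\gamma)$. Since $\tau$ is the type of an accepting path from node $1$, we conclude $\mathrm{enc}(\gamma)\models\mathrm{rel}(\varphi)$, a contradiction. ∎

## 6 Upper Bounds

In this section, we show that the operators of PLDL$^\Delta$ can always be eliminated while preserving positivity, and that the algorithms do not need to eliminate them.

**Theorem 4.** *Every positive PLDL$^\Delta$ formula $\varphi$ is equivalent to a positive PLDL formula of alternation depth $O(|\varphi|)$. With automaton guards, this formula has size $2^{O(|\varphi|)}$.*

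We use a subset construction that may overestimate the reachable states, and that therefore needs each test in one polarity only. The treatment of $\Delta r$ is a variant of the ranking argument of Kupferman and Vardi [10].

*Proof.* Let $\mathfrak A$ be an automaton for a guard $r$, with $N$ states and initial state $q_0$. Let $\mathfrak A_q$ be the same automaton started in $q$. Let $\lambda_{p,q}$ state that some sequence of true tests, followed by a transition reading the current letter, leads from $p$ to $q$. This is a combination of tests and propositional formulas by $\wedge$ and $\vee$, and it has polynomial size.

The automaton guard $\mathfrak P_R$ has the sets of states of $\mathfrak A$ as its states, with initial state $\{q_0\}$ and final state $R$. It may go from $X$ to $X'$ by passing the test $\bigwedge_{p\in X,\,q\notin X'}\neg\lambda_{p,q}$ and then reading one letter. Every set it reaches includes the states that $\mathfrak A$ can enter with the same letter, and the set of exactly those states is among the sets it reaches. Hence,

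$$
\bigwedge_R\,[\mathfrak P_R]_{\le z}\bigvee_{p\in R}\bigvee_q\big(\lambda_{p,q}\wedge\langle\mathtt{tt}\rangle\langle\mathfrak A_q\rangle\psi\big)\tag{4}
$$

states that for every $\ell\le\alpha(z)$ there is a match of $r$ of length greater than $\ell$ that ends in $\psi$. This is equivalent to $\langle r\rangle_{>z}\psi$. The formula $\psi$ and the tests of $r$ occur positively in (4), while the bound $\le z$ occurs negatively. So, replacing $\langle r\rangle_{>z}\psi$ by (4) preserves positivity.

Without the bound, (4) states that infinitely many matches of $r$ end in $\psi$. Denote this formula by $\mathrm{Inf}(r,\psi)$.

For $\Delta r$, take an automaton for $r^*$ with $N=O(|r|)$ states whose initial state is also its final state. Let $\delta_0=\mathtt{tt}$ and $\delta_{k+1}=\mathrm{Inf}(r^*,\delta_k)$. Clearly, $\Delta r$ implies every $\delta_k$. We show that $\delta_{N+1}$ implies $\Delta r$.

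Write $i\to j$ if $i<j$ and $r^*$ matches $(i,j)$. For $\ell>i$, let $K_\ell(i)$ be the set of states in which a run from position $i$ can enter position $\ell$. Let $W(i)=\liminf_\ell|K_\ell(i)|\le N$. If $i\to j$, then $K_\ell(j)\subseteq K_\ell(i)$ for all $\ell>j$. We say that $j$ *merges* with $i$ if equality holds for some $\ell$, and therefore for all later ones. Otherwise, we have $W(j)<W(i)$.

We prove by induction on $k$ that $W(i)\ge k$ whenever $\delta_k\wedge\neg\Delta r$ holds at $i$. The case $k=0$ is trivial. Let $\delta_{k+1}\wedge\neg\Delta r$ hold at $i$. Then infinitely many $j$ with $i\to j$ satisfy $\delta_k\wedge\neg\Delta r$. If all of them merged with $i$, then each of them would satisfy $j\to j'$ for all sufficiently late $j'$ among them, and $\Delta r$ would hold at $i$. So one of them does not merge with $i$, and $W(i)>W(j)\ge k$.

Thus, $\Delta r$ is equivalent to $\delta_{N+1}$. We replace all additional operators from the inside out. An operator with guard $r$ adds $2^{O(|r|)}$ to the size and $O(|r|)$ to the nesting depth. State elimination turns the automaton guards into ordinary ones without affecting polarities or depth. ∎

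Applying Theorem 4 to $\Phi_n$ and then Theorem 3 separates infinitely many levels of PLDL itself.

**Corollary 2.** *For every $d$, there is a positive PLDL formula with one variable and one parameterized subformula that is not weakly equivalent to any positive PLDL formula of alternation depth at most $d$.*

Finally, we turn to the decision problems of [5]. Model checking asks whether the set of traces of a finite transition system satisfies $\varphi$. Realizability asks, given a partition of $P$ into inputs and outputs, whether there is a strategy for choosing the outputs whose set of outcomes satisfies $\varphi$. The arguments of [5, 9] need only Lemmas 1 and 2, and we recall them for completeness.

**Theorem 5.** *For positive PLDL$^\Delta$ formulas, model checking is PSPACE-complete and realizability is 2EXPTIME-complete.*

*Proof.* Hardness holds already for LTL [12, 14].

For model checking, let $N$ be the number of states of the product of the system and the automaton for $\neg\mathrm{rel}(\varphi)$. Put ticks on the traces at the multiples of $N+2$. If the automaton accepts none of these words, then the system satisfies $\varphi$ under $\alpha_{2N+4}$ by Lemma 1.2. Otherwise, an accepting run repeats a product state strictly between any two consecutive ticks. Pumping these loops yields, for every $k$, a $k$-spaced trace that violates $\mathrm{rel}(\varphi)$. By Lemma 1.1, the system then does not satisfy $\varphi$. The required emptiness test can be performed on the fly in polynomial space.

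For realizability, let the ticks be an additional output, and require $\mathrm{rel}(\varphi)$ together with infinitely many ticks. If $\varphi$ is realizable, then so is this specification by Lemma 1.1. Conversely, if the new specification is realizable, then it is realized by a finite-state strategy [2]. All outcomes of this strategy are $k$-bounded for a common $k$, since the opponent could otherwise repeat a loop without ticks forever. So $\varphi$ is realizable by Lemma 1.2. By Lemma 2 and determinization, the new specification yields a parity game of doubly-exponential size with exponentially many colors, which can be solved in doubly-exponential time. ∎

## 7 Conclusion

We studied what positive PLDL loses by offering only finite matches and upper time bounds. Infinite iteration and lower time bounds add no expressive power to it and do not raise the complexity of model checking or realizability. However, eliminating a single such operator can require exponential size, and eliminating infinite iteration can also require linear alternation depth. This suggests including these operators as primitives in specification languages that allow parameterized tests.

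Two limitations remain. First, our size bounds match only for automaton guards. For ordinary guards, the lower bound is exponential, while Theorem 4 followed by state elimination gives a doubly-exponential upper bound, which we did not try to improve. Second, weak equivalence refers to systems with fairness constraints, which we use to make delays arbitrarily long but finite. We do not know whether the lower bounds persist for formulas that only have to agree on systems without fairness.

## References

[1] R. Alur, K. Etessami, S. La Torre, D. Peled. Parametric temporal logic for "model measuring". *ACM Trans. Comput. Log.* 2(3), 2001.

[2] J. R. Büchi, L. H. Landweber. Solving sequential conditions by finite-state strategies. *Trans. Amer. Math. Soc.* 138, 1969.

[3] T. Colcombet, D. Kuperberg, S. Lombardy. Regular temporal cost functions. *ICALP*, 2010.

[4] G. De Giacomo, M. Y. Vardi. Linear temporal logic and linear dynamic logic on finite traces. *IJCAI*, 2013.

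[5] P. Faymonville, M. Zimmermann. Parametric Linear Dynamic Logic. *GandALF*, 2014. arXiv:1408.5957.

[6] P. Faymonville, M. Zimmermann. Parametric Linear Dynamic Logic (full version). arXiv:1504.03880.

[7] A. S. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

[8] D. Kuperberg. Positive first-order logic on words. *LICS*, 2021.

[9] O. Kupferman, N. Piterman, M. Y. Vardi. From liveness to promptness. *Formal Methods Syst. Des.* 34(2), 2009.

[10] O. Kupferman, M. Y. Vardi. Weak alternating automata are not that weak. *ACM Trans. Comput. Log.* 2(3), 2001.

[11] S. Miyano, T. Hayashi. Alternating finite automata on ω-words. *Theor. Comput. Sci.* 32, 1984.

[12] A. Pnueli, R. Rosner. On the synthesis of an asynchronous reactive module. *ICALP*, 1989.

[13] M. O. Rabin. Weakly definable relations and special automata. In *Mathematical Logic and Foundations of Set Theory*, North-Holland, 1970.

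[14] A. P. Sistla, E. M. Clarke. The complexity of propositional linear temporal logics. *J. ACM* 32(3), 1985.

[15] R. S. Streett. Propositional dynamic logic of looping and converse is elementarily decidable. *Inf. Control* 54, 1982.

[16] É. Tardos. The gap between monotone and non-monotone circuit complexity is exponential. *Combinatorica* 8(1), 1988.

[17] K. Thompson. Regular expression search algorithm. *Commun. ACM* 11(6), 1968.

[18] M. Y. Vardi. The rise and fall of LTL. Invited talk, *GandALF*, 2011.

[19] M. Y. Vardi, P. Wolper. Reasoning about infinite computations. *Inf. Comput.* 115(1), 1994.

[20] A. Weinert, M. Zimmermann. Visibly Linear Dynamic Logic. arXiv:1512.05177.
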